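\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{bound}{Bound}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\def\cA{{\cal A}}
\def\cR{{\cal R}}
\def\cX{{\cal X}}

\begin{document}

\title{On the limits of superposition coding for broadcast channels
with 2-degraded message sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Receivers $Y_1,\dots,Y_K$ of a finite-alphabet broadcast channel want two
messages $(M_0,M_1)$, and a further receiver $Z$ wants only $M_0$. The
superposition coding inner bound and the standard outer bound are known to
meet if one of the $Y_j$ is less capable than all the others. We prove the
converse: if either bound is the capacity region for every $Z$ and every
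input cost constraint, then such a receiver exists. For binary inputs the
statement about the outer bound needs no cost constraint. Nor is one needed,
for either bound, when $(Y_1,Y_2)$ is a binary-input skew-symmetric pair with
distinct mutual information functions. In particular the symmetrization
argument of Nair and Wang does not yield a converse.

For $K=2$, superposition coding is also known to be optimal if $Y_1$ and
$Y_2$ are both less noisy than $Z$. We give a channel with four input
letters, in which $Z$ is a function of $Y_1$ and is less capable than $Y_2$,
where no $k$-letter extension of superposition coding is optimal. The slope
of the $k$-letter region at a corner point misses the true slope by $2^{-k}$,
up to a factor $O(k)$.
\end{abstract}

\section{Introduction}

K\"orner and Marton \cite{km77} showed that superposition coding achieves
the capacity region of every 2-receiver broadcast channel with degraded
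message sets. With more receivers it is known to be optimal under various
orderings of the receivers \cite{dt06,ne09,sv18}. Nair and Wang \cite{nw08}
studied the case in which two receivers want both messages and a third wants
only the common one. They listed the cases where the standard bounds were
known to be tight, and proposed a symmetrization argument to add
skew-symmetric channels to the list. Later Nair and Yazdanpanah \cite{ny17}
found a product of erasure channels on which the 2-letter extension of the
inner bound is strictly larger than the inner bound. So the list cannot be
extended to all channels. Here we ask how far it can be extended.

Throughout, all alphabets are finite and logarithms are natural. Receivers
$Y_1,\dots,Y_K$, $K\ge2$, have channels $W_1,\dots,W_K$ and decode
$(M_0,M_1)$. Receiver $Z$ decodes $M_0$. The setting of \cite{nw08} is $K=2$,
$Z=Y_3$. A \emph{cost constraint} is a function $b:\cX\to[0,\infty)$ and a
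budget $\Gamma>\min b$ such that codewords must satisfy
$\sum_i b(x_i)\le n\Gamma$. An input law is \emph{feasible} if
$\E\, b(X)\le\Gamma$. The unconstrained channel is the case $b=0$.

The two standard bounds follow. In both, the law of $X$ is feasible, the
auxiliaries are conditionally independent of the outputs given $X$, and the
inequalities are required for all $j$.

\begin{bound}[inner]\label{bd:in}
The nonnegative pairs $(R_0,R_1)$ such that, for some $(U,X)$,
\begin{align*}
R_0&\le I(U;Z),\\
R_1&\le I(X;Y_j|U),\\
R_0+R_1&\le I(X;Y_j).
\end{align*}
\end{bound}

\begin{bound}[outer]\label{bd:out}
The nonnegative pairs $(R_0,R_1)$ such that, for some $(U_1,\dots,U_K,X)$,
\begin{align*}
R_0&\le I(U_j;Z),\\
R_0+R_1&\le I(U_j;Z)+I(X;Y_j|U_j),\\
R_0+R_1&\le I(X;Y_j).
\end{align*}
\end{bound}

Bound \ref{bd:out} is the 2-receiver converse applied to each pair $(Y_j,Z)$
with a common input law. Let $\cR_k$ be Bound \ref{bd:in} for the $k$-fold
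product channel, with rates divided by $k$. Every $\cR_k$ is achievable.

Write $I_j(q)=I(X;Y_j)$ for $X\sim q$. Inequalities between such functions
are meant pointwise on all input laws. Recall \cite{km75} that $Y_r$ is
\emph{less capable} than $Y_j$ if $I_r\le I_j$, and that $Y_j$ is \emph{less
noisy} than $Z$ if $I(U;Y_j)\ge I(U;Z)$ whenever $U\to X\to(Y_j,Z)$. We are
concerned with the following two cases, in which Bound \ref{bd:in} is known
to be the capacity region.
\begin{itemize}
\item Some $Y_r$ is \emph{least capable}, i.e.\ $I_r\le I_j$ for all $j$
(\cite{nw08} for $K=2$; \cite[Theorem 1(iii)]{sv18}).
\item Every $Y_j$ is less noisy than $Z$ (\cite[Proposition 11]{ne09} for
$K=2$; \cite[Theorem 1(ii)]{sv18}).
\end{itemize}

Our first result is that, once costs are allowed, the first case is the only
condition on $Y_1,\dots,Y_K$ alone that makes either bound tight.

\begin{theorem}\label{th:main}
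For fixed $Y_1,\dots,Y_K$ the following are equivalent.
\begin{enumerate}
\item[(i)] Some $Y_r$ is least capable.
\item[(ii)] Bounds \ref{bd:in} and \ref{bd:out} coincide for every $Z$ and
every cost constraint.
\item[(iii)] Bound \ref{bd:in} is the capacity region for every $Z$ and
every cost constraint.
\item[(iv)] Bound \ref{bd:out} is the capacity region for every $Z$ and
every cost constraint.
\end{enumerate}
\end{theorem}

Often the cost constraint can be dropped. As in \cite{nw08}, call $(Y_1,Y_2)$
\emph{skew-symmetric} if $W_2(\pi y|\pi x)=W_1(y|x)$ for involutions $\pi$ of
the input and output alphabets. Call $Z$ \emph{symmetric} if its transition
law is invariant under the same input involution and some involution of its
own outputs.

\begin{theorem}\label{th:nocost}
Consider channels without a cost constraint.
\begin{enumerate}
\item[(a)] If $|\cX|=2$, then Bound \ref{bd:out} is the capacity region for
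every $Z$ if and only if some $Y_r$ is least capable.
\item[(b)] Suppose that $C=\max_q\min_jI_j(q)$ is attained by a law of full
support (automatic if $|\cX|=2$ and $C>0$), and that either
\begin{enumerate}
\item[(b1)] $C<\max_qI_j(q)$ for every $j$, or
\item[(b2)] $K=2$, $(Y_1,Y_2)$ is skew-symmetric and $I_1\ne I_2$.
\end{enumerate}
Then Bound \ref{bd:in} is strictly smaller than the capacity region for some
$Z$, and Bound \ref{bd:out} is strictly larger for some $Z$. In case (b2)
both choices of $Z$ can be taken symmetric.
\end{enumerate}
\end{theorem}

Thus the failure found in \cite{ny17} for one channel occurs, with a suitable
$Z$ and cost, for every family of receivers outside the first known case. Two
letters always suffice to expose it, whatever the value of $K$. We do not
know whether the cost constraint can be removed from Theorem \ref{th:main} in
general.

Our second result concerns the less noisy case. For $K=2$ we strengthen one
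of its two hypotheses to ``$Z$ is a function of $Y_1$'' and weaken the other
to ``$Z$ is less capable than $Y_2$''. Then no finite number of letters need
suffice.

\begin{theorem}\label{th:letters}
For each $a,\eta\in(0,\frac12]$ there is an explicit channel with $K=2$,
$|\cX|=4$ and no cost constraint, in which $Z$ is a function of $Y_1$ and is
less capable than $Y_2$, with the following property. For a rate region $\cR$
put
\[
\sigma(\cR)=\sup\Big\{\frac{R_0}{\log2-R_1}:(R_0,R_1)\in\cR,\ R_1<\log2\Big\}.
\]
The capacity region has $\sigma=1$, while for all $k\ge1$
\begin{gather}
\frac{(1-a)^k}{81k}\le 1-\sigma(\cR_k)\le(1-a)^k,\label{eq:slope}\\
\sigma(\cR_k)\le 2^{k+2}(ka+2\eta).\label{eq:small}
\end{gather}
In particular no $\cR_k$ is the capacity region.
\end{theorem}

Here $(0,\log 2)$ is a corner of all the regions, and $\sigma$ is the common
rate gained per unit of private rate given up at that corner. By
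\eqref{eq:small}, for each fixed $k$ the $k$-letter region can underestimate
it by an arbitrarily large factor.

Some of the tools have been used before. Receivers that see one of two
channels at random appear in \cite{ke15}. The link between concavity of
$I_1-I_2$ and the less noisy order is due to van Dijk \cite{vd97}. Testing a
2-letter expression by its Hessian at a product law is the local
tensorization test of \cite{na20}. Huang, Liu and Liu \cite{hll26} recently
used a 2-letter gain at a fixed input law to show that Marton's bound is not
tight. Their method for removing the input constraint changes the input
alphabet and both receivers, so it does not apply when the $Y_j$ are
prescribed. For three private messages, Nair and Xia \cite{nx12} showed that
less noisy cannot be replaced by more capable.

Sections \ref{se:mix}--\ref{se:proofs} prove Theorems \ref{th:main} and
\ref{th:nocost}. Section \ref{se:ln} proves Theorem \ref{th:letters}.

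\section{A mixture receiver}\label{se:mix}

For $\cA\subseteq\{1,\dots,K\}$ let $\Delta(\cA)$ be the set of probability
vectors supported in $\cA$. For such a vector $t$ put $I_t=\sum_jt_jI_j$.
Each $I_t$ is continuous and concave, and vanishes at point masses.

For $0<c\le1$ let $Z_{t,c}$ be the receiver whose output is $(j,y)$ with
probability $c\,t_jW_j(y|x)$, and is an erasure with probability $1-c$. Thus
\begin{equation}\label{eq:mix}
I(X;Z_{t,c}|U)=c\sum_jt_jI(X;Y_j|U)
\end{equation}
for every auxiliary $U$. All the counterexamples in Theorems \ref{th:main}
and \ref{th:nocost} are of this form.

Given a feasible law $p$ of full support, put
\[
C=\min_jI_j(p),\qquad \cA(p)=\{j:I_j(p)=C\}.
\]
We call $(p,t)$ \emph{admissible} if $t\in\Delta(\cA(p))$ and the following
hold with $\cA=\cA(p)$.
\begin{enumerate}
\item[(A1)] $I_t(q)\le C$ for every feasible $q$.
\item[(A2)] If $s\in\Delta(\cA)$ and $I_s\le I_t$, then $I_s=I_t$.
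\item[(A3)] $I_t\ne I_j$ for every $j\in\cA$.
\end{enumerate}

\subsection{Evaluation of the inner bound}

\begin{lemma}\label{le:tri}
If $(p,t)$ is admissible and $Z=Z_{t,c}$, then Bound \ref{bd:in} is the
triangle $R_0+cR_1\le cC$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:mix} and (A1), every point of the bound satisfies
\[
R_0+cR_1\le I(U;Z)+I(X;Z|U)=I(X;Z)\le cC .
\]
With $X\sim p$, a constant $U$ gives $(0,C)$ and $U=X$ gives $(cC,0)$.
Time-sharing between them gives the triangle.
\end{IEEEproof}

\subsection{Choosing the input law and the mixture}

\begin{lemma}\label{le:p}
If no receiver is least capable, there is a law $p$ of full support such that
no member of $\cA(p)$ is least capable within $\cA(p)$.
\end{lemma}

\begin{IEEEproof}
Fix $p_0$ of full support. Choose $j\in\cA(p_0)$ such that $I_j$ is minimal
among $I_1,\dots,I_K$ in the pointwise order. This is possible because a
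receiver that is less capable than a member of $\cA(p_0)$ is itself a member.
As $Y_j$ is not least capable, continuity gives a law $p_1$ of full support
with $j\notin\cA(p_1)$.

Let $p$ be the last point of the segment from $p_0$ to $p_1$ at which
$j\in\cA(p)$. Some fixed $j'$ attains the minimum along a sequence of later
points converging to $p$. Then $j'\in\cA(p)$, and $I_{j'}<I_j$ at those
points. If $r$ were least capable within $\cA(p)$, minimality of $I_j$ would
give $I_j=I_r\le I_{j'}$, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{le:t}
If no member of $\cA$ is least capable within $\cA$, then some
$t\in\Delta(\cA)$ satisfies (A2) and (A3).
\end{lemma}

\begin{IEEEproof}
Let $\mu_0$ be the uniform measure on the simplex of input laws, and let $j$
minimize $\int I_j\,d\mu_0$ over $\cA$. There is a law $q$ at which $I_j(q)$
is not the minimum over $\cA$. Put
$\mu_\theta=(1-\theta)\mu_0+\theta\delta_q$. Let $\theta^*<1$ be the largest
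$\theta$ for which $j$ minimizes $\int I_j\,d\mu_\theta$. As in the previous
proof, there is a second minimizer $j'$ at $\theta^*$ with $I_{j'}\ne I_j$.

The functions $\tau I_j+(1-\tau)I_{j'}$, $0<\tau<1$, are all distinct, so one
of them differs from every $I_i$, $i\in\cA$. Call it $I_t$. This gives (A3).
For $s\in\Delta(\cA)$ we have $\int(I_s-I_t)\,d\mu_{\theta^*}\ge0$. Since
$\mu_{\theta^*}$ has full support and $I_s-I_t$ is continuous, (A2) follows.
\end{IEEEproof}

\section{Revisiting the inner bound}\label{se:in}

\begin{proposition}\label{pr:in}
Let $(p,t)$ be admissible and $Z=Z_{t,c}$. For all $c<1$ close enough to $1$,
the region $\cR_2$ contains a point with $R_0>0$ and $R_0+R_1=C$. This point
lies outside Bound \ref{bd:in}.
\end{proposition}

Single-letter quantities cannot tell $Z_{t,1}$ from the $t$-average of the
receivers. On two letters they differ, because the mixture may use different
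channels on the two letters. We first record the second-order form of this
difference, and then show that it can always be exploited.

\subsection{A second-order expansion}

For a channel $W$, a law $q$ of full support and a vector $u$ with
$\sum_xu(x)=0$, put
\[
Q_W(q,u)=\sum_{y:\,(qW)(y)>0}\frac{(uW)(y)^2}{(qW)(y)} .
\]
If $I_W$ is the mutual information function of $W$, the second derivative of
$I_W$ at $q$ in the direction $u$ is $-Q_W(q,u)$. Write $Q_j$ for $Q_{W_j}$.
The form belonging to $Z_{t,1}$ is $Q_t=\sum_jt_jQ_j$.

Let $(q',v)$ be a second such pair, and let $X^2=(X_1,X_2)$ have law
$P_\epsilon=q\otimes q'+\epsilon\,u\otimes v$ for small $\epsilon$. Its
marginals are $q$ and $q'$. The two outputs of $W$ have joint law
$qW\otimes q'W+\epsilon\,uW\otimes vW$, and $I(X^2;Y^2)$ is
$I_W(q)+I_W(q')$ minus their mutual information. Hence
\begin{multline}\label{eq:exp}
I(X^2;Y^2)=I_W(q)+I_W(q')\\
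-\frac{\epsilon^2}{2}Q_W(q,u)\,Q_W(q',v)+O(\epsilon^3).
\end{multline}

\subsection{A cloud center that the mixture sees best}

\begin{lemma}\label{le:key}
Let $(p,t)$ be admissible and $\tilde Z=Z_{t,1}$. There is a finite-valued
$U$, with $X^2\sim p\otimes p$, such that
\[
I(U;\tilde Z^2)>I(U;Y_j^2)\quad\text{for all }j\in\cA(p).
\]
\end{lemma}

\begin{IEEEproof}
Write $\cA=\cA(p)$ and suppose there is no such $U$. The vectors
$\big(I(U;Y_j^2)-I(U;\tilde Z^2)\big)_{j\in\cA}$ form a convex set, by
time-sharing, and this set misses the open negative orthant. By separation
there is $s\in\Delta(\cA)$ such that
\begin{equation}\label{eq:sep}
\sum_js_jI(U;Y_j^2)\ge I(U;\tilde Z^2)\quad\text{for all }U.
\end{equation}
For a law $P$ of $X^2$ define
\[
G(P)=\sum_js_jI(X^2;Y_j^2)-I(X^2;\tilde Z^2).
\]
Since $G(p\otimes p)=2C-2C=0$, inequality \eqref{eq:sep} says that
$\E\,G(P_{X^2|U})\le0$ for all $U$. As $p\otimes p$ has full support, it is a
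mixture of any given $P$, with positive weight, and of point masses. Since
$G$ vanishes at point masses,
\begin{equation}\label{eq:G}
G(P)\le0\quad\text{for all }P.
\end{equation}

Taking $P=q\otimes q$ gives $I_s\le I_t$. By (A2), $I_s=I_t$, and so
$\sum_js_jQ_j=Q_t$. Put $d_j=Q_j-Q_t$. By \eqref{eq:exp},
\[
G(P_\epsilon)=-\frac{\epsilon^2}{2}\sum_js_j\,d_j(q,u)\,d_j(q',v)
+O(\epsilon^3).
\]
Therefore \eqref{eq:G} implies, for all $(q,u)$ and $(q',v)$,
\begin{equation}\label{eq:cov}
\sum_js_j\,d_j(q,u)\,d_j(q',v)\ge0 .
\end{equation}

Fix $(q',v)$ and consider the function
\[
f=\sum_js_j\,d_j(q',v)\,(I_j-I_t).
\]
By \eqref{eq:cov} its second derivative is nonpositive at every interior
point and in every direction, so $f$ is concave. It vanishes at point masses,
so $f\ge0$. It also vanishes at the interior point $p$, because
$I_j(p)=I_t(p)=C$ for $j\in\cA$. Hence $f\equiv0$. Its second derivative at
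$q'$ in the direction $v$ then gives
\[
\sum_js_j\,d_j(q',v)^2=0 .
\]

Since $(q',v)$ was arbitrary, $d_j\equiv0$ for each $j$ with $s_j>0$. For
such a $j$ the function $I_j-I_t$ is affine and vanishes at point masses. So
$I_j=I_t$, contradicting (A3).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{pr:in}]
Take $U$ from Lemma \ref{le:key}. By continuity, for $c$ close to $1$ we
still have $I(U;Z^2)>I(U;Y_j^2)$ for all $j\in\cA(p)$. Let $U'$ equal $U$
with probability $\lambda$ and an erasure otherwise, independently of
everything else. Put
\[
R_0=\tfrac12I(U';Z^2)=\tfrac\lambda2I(U;Z^2)>0,\qquad R_1=C-R_0 .
\]
Then $R_0\le cC$, so $R_1\ge0$. Also
$2(R_0+R_1)=2C\le I(X^2;Y_j^2)$ for all $j$. Finally
\[
I(X^2;Y_j^2|U')=2I_j(p)-\lambda I(U;Y_j^2).
\]
This is at least $2R_1$ for $j\in\cA(p)$, by the choice of $U$. For
$j\notin\cA(p)$ it is at least $2R_1$ once $\lambda$ is small, because
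$I_j(p)>C$. So $(R_0,R_1)\in\cR_2$. Since
\[
R_0+cR_1=cC+(1-c)R_0>cC,
\]
Lemma \ref{le:tri} places this point outside Bound \ref{bd:in}.
\end{IEEEproof}

\section{Revisiting the outer bound}\label{se:out}

In this section $t$ is any probability vector on $\{1,\dots,K\}$, and $C_t$
is the maximum of $I_t$ over feasible laws.

\begin{lemma}\label{le:conv}
For $Z=Z_{t,c}$, every achievable pair satisfies
\[
R_0+\frac{c}{1+c}R_1\le cC_t .
\]
\end{lemma}

\begin{IEEEproof}
The capacity region depends only on the marginal channels, so we may take the
outputs to be conditionally independent given the input. For a code of length
$n$ put $U_i=(M_0,Z^{i-1})$ and $\Lambda=I(X^n;Z^n|M_0)$. By the chain rule
and \eqref{eq:mix},
\[
\Lambda=\sum_iI(X_i;Z_i|U_i)=c\sum_jt_j\sum_iI(X_i;Y_{ji}|U_i).
\]
By Fano's inequality, for each $j$,
\begin{align*}
nR_1-o(n)&\le I(X^n;Y_j^n|M_0)\\
&\le\Lambda+I(X^n;Y_j^n|M_0,Z^n)\\
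&\le\Lambda+\sum_i\big(H(Y_{ji}|U_i)-H(Y_{ji}|X_i)\big)\\
&=\Lambda+\sum_iI(X_i;Y_{ji}|U_i).
\end{align*}
Averaging with weights $t_j$ gives $nR_1\le(1+1/c)\Lambda+o(n)$. The
time-averaged input law is feasible and $I_t$ is concave, so
\[
nR_0-o(n)\le I(X^n;Z^n)-\Lambda\le ncC_t-\Lambda .
\]
Eliminating $\Lambda$ proves the lemma.
\end{IEEEproof}

\begin{proposition}\label{pr:out}
Suppose that $C_t$ is attained by a feasible law $p$ of full support, and
that for each $j$ some law $q_j$ has $I_j(q_j)>I_t(q_j)$. Then for
$Z=Z_{t,c}$ and all small $c>0$, Bound \ref{bd:out} is strictly larger than
the capacity region. The hypotheses hold whenever $(p,t)$ is admissible.
\end{proposition}

\begin{IEEEproof}
Choose $\delta\in(0,1)$ with $I_t(q_j)\le(1-\delta)I_j(q_j)$ for all $j$.
Each $I_j$ is concave, nonnegative and not identically zero, so
$m=\min_jI_j(p)>0$. Choose $\rho\in(0,m/2]$ so small that the numbers
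$w_j=\rho/I_j(q_j)$ satisfy $w_jq_j\le p$ entrywise.

Let $X\sim p$. Given $X=x$, and independently for each $j$, let $U_j=*$ with
probability $w_jq_j(x)/p(x)$ and $U_j=x$ otherwise. Then
$I(X;Y_j|U_j)=\rho$, and
\[
I(U_j;Z)=c\big(C_t-w_jI_t(q_j)\big)\ge c\big(C_t-(1-\delta)\rho\big)=:R_0 .
\]
Let $c\le\min\{\delta,\,m/(2C_t)\}$. Then $R_0+\rho\le m$, so $(R_0,\rho)$
lies in Bound \ref{bd:out}. But $1/(1+c)>1-\delta$, so this pair violates
Lemma \ref{le:conv}.

If $(p,t)$ is admissible, then $p$ attains $C_t$ by (A1). For $j\notin\cA(p)$
take $q_j=p$. For $j\in\cA(p)$, (A2) and (A3) together rule out $I_j\le I_t$.
\end{IEEEproof}

\section{When the bounds are tight}\label{se:proofs}

\subsection{Proof of Theorem \ref{th:main}}

The implication (i)$\Rightarrow$(ii) is standard, and we include it to cover
costs. Let $Y_r$ be least capable and let $(R_0,R_1)$ lie in Bound
\ref{bd:out}. Choose $\lambda\in[0,1]$ with $\lambda I(U_r;Z)=R_0$. Let $U$
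equal $U_r$ with probability $\lambda$ and an erasure otherwise. Then
$I(U;Z)=R_0$, and for every $j$
\begin{align*}
I(X;Y_j|U)&\ge I(X;Y_r|U)\\
&=\lambda I(X;Y_r|U_r)+(1-\lambda)I(X;Y_r)\\
&\ge R_0+R_1-\lambda I(U_r;Z)=R_1 .
\end{align*}
So the pair lies in Bound \ref{bd:in}. Clearly (ii) implies (iii) and (iv).

Now suppose that (i) fails. Take $p$ from Lemma \ref{le:p}, and take $t$ from
Lemma \ref{le:t} with $\cA=\cA(p)$. Put
\[
b(x)=\sum_jt_jD\big(W_j(\cdot|x)\,\|\,pW_j\big),\qquad\Gamma=C .
\]
For $X\sim q$ we have
\[
\E\,b(X)=I_t(q)+\sum_jt_jD(qW_j\|pW_j).
\]
So $p$ is feasible and (A1) holds. If $b$ is constant, the constraint is
vacuous and we drop it. Otherwise $\Gamma>\min b$, because $p$ has full
support. Thus $(p,t)$ is admissible, and Propositions \ref{pr:in} and
\ref{pr:out} show that (iii) and (iv) both fail. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:nocost}}

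(a) One direction is in Theorem \ref{th:main}. If no receiver is least
capable, take $t$ from Lemma \ref{le:t} with $\cA=\{1,\dots,K\}$. By (A2) and
(A3), each $I_j-I_t$ is positive somewhere. Also $I_t\not\equiv0$, since
otherwise $I_j=I_t$ whenever $t_j>0$. As $|\cX|=2$, a maximizer of $I_t$ has
full support. Now apply Proposition \ref{pr:out}.

(b) By Propositions \ref{pr:in} and \ref{pr:out} it suffices to find an
admissible pair. Let $p$ attain $C$ and have full support.

In case (b1), the minimax theorem gives $C=\min_s\max_qI_s(q)$. Let $T$ be
the compact set of minimizing $s$. For $s\in T$ we have $I_s(p)\le C$, so
$s\in\Delta(\cA(p))$. Choose $t\in T$ to minimize the integral of $I_t$ over
the simplex of input laws. Then (A1) holds. If $I_s\le I_t$, then $s\in T$,
and the choice of $t$ forces $I_s=I_t$. This is (A2). Finally (A3) holds
because $\max I_j>C=\max I_t$.

In case (b2), $I_2(q)=I_1(q\circ\pi)$. Write $\bar q=(q+q\circ\pi)/2$. The
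function $\min\{I_1,I_2\}$ is concave and $\pi$-invariant, so we may replace
$p$ by $\bar p$. Then $\cA(p)=\{1,2\}$. Take $t=(\frac12,\frac12)$. By
concavity, $I_t(q)\le I_1(\bar q)=I_2(\bar q)\le C$, which is (A1). The
function $I_s-I_t=(s_1-\frac12)(I_1-I_2)$ changes sign under $\pi$, which
gives (A2). Condition (A3) is the assumption $I_1\ne I_2$. The receiver
$Z_{t,c}$ is symmetric under the involution that swaps $(1,y)$ with
$(2,\pi y)$ and fixes the erasure. \hfill$\blacksquare$

\subsection{Comparison with the symmetrization argument}

For skew-symmetric $(Y_1,Y_2)$ and symmetric $Z$, it is argued in
\cite[Section III and Remark 3]{nw08} that one may take $U_1=U_2$ in Bound
\ref{bd:out}. For $Z=Z_{t,c}$ with $t=(\frac12,\frac12)$, any pair in the
resulting region satisfies
\begin{align*}
R_0+cR_1&=(1-c)R_0+c(R_0+R_1)\\
&\le I(U_1;Z)+I(X;Z|U_1)\le cC .
\end{align*}
By Proposition \ref{pr:in}, that region is therefore not an outer bound for
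$c$ near $1$. This applies to every binary-input skew-symmetric pair with
$I_1\ne I_2$.

The gap in the argument is the following. Symmetrizing the code identifies
$(U_1,X)$ with $(U_2,\pi X)$ up to relabeling. This yields
$I(X;Y_1|U_1)=I(X;Y_2|U_2)$, whereas the argument uses
$I(X;Y_2|U_1)=I(X;Y_2|U_2)$.

\begin{remark}
Here is a numerical instance, in bits, with $h$ the binary entropy function.
Let $(Y_1,Y_2)$ be the pair of \cite{nw08}, for which
$C=h(\frac14)-\frac12$, and let $c=0.9$. Let $X^2$ be uniform, with $U=*$ if
$X_1=X_2$ and $U=X^2$ otherwise. Given $U=*$, two looks through the same
channel carry $\beta=h(\frac38)-\frac12h(\frac14)\approx0.5488$ bits, while
one look through each channel carries $\frac12$ bit. So $\cR_2$ contains
\begin{align*}
R_0&=cC-\tfrac14\Big(2c(1-c)C+\tfrac{c^2}{2}\big(\beta+\tfrac12\big)\Big)
>0.1599,\\
R_1&=\beta/4>0.1371,
\end{align*}
whose sum is below $C$. We get $R_0+cR_1>0.283$, while $cC<0.281$. The third
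receiver in \cite{nw08} is a binary symmetric channel, and we make no claim
about the capacity region for that choice.
\end{remark}

\section{Relaxing the less noisy condition}\label{se:ln}

\subsection{The channel}

The input is $X=(A,B)\in\{\pm1\}^2$. Put $\chi_1(X)=A$, $\chi_2(X)=B$ and
$\chi_3(X)=AB$. Let $J$ and $L$ be independent of $X$. The variable $J$ takes
the values $1,2,3$ with probabilities $a\eta$, $(1-a)\eta$, $1-\eta$. The
variable $L$ takes the values $2,3$ with probabilities $\frac34,\frac14$. The
outputs are
\begin{gather*}
Y_1=(J,\chi_J(X)),\qquad Y_2=(L,\chi_L(X)),\\
Z=\begin{cases}\chi_J(X),&J\in\{1,2\},\\ \text{erasure},&J=3.\end{cases}
\end{gather*}
So $Z$ is a function of $Y_1$. It does not learn whether the bit it sees is
$A$ or $B$. Since $H(A)\le H(B)+H(AB)$,
\begin{align*}
I(X;Z)&\le I(X;Z,J)=\eta\big(aH(A)+(1-a)H(B)\big)\\
&\le\tfrac12H(B)+\tfrac14H(AB)\le I(X;Y_2).
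\end{align*}
Thus $Z$ is less capable than $Y_2$.

The capacity of $Y_1$ is $\log2$, so the capacity region has $\sigma\le1$.
That region contains every $\cR_k$. Hence \eqref{eq:slope} implies that it
has $\sigma=1$, and it remains to prove \eqref{eq:slope} and
\eqref{eq:small}.

\subsection{A $k$-letter scheme}

Let $\Omega=\{1,2\}^k\setminus\{(2,\dots,2)\}$ and $\gamma=1-(1-a)^k$. Let
$U$ be uniform on $\{\pm1\}$. For $0<\epsilon\le2^{-k}$ put
\[
P(x^k|u)=4^{-k}\Big(1+u\epsilon\sum_{\omega\in\Omega}
\prod_{i=1}^k\chi_{\omega_i}(x_i)\Big).
\]
Then $X^k$ is uniform. Fix labels $\omega\in\{1,2,3\}^k$ and condition on
$U=u$. By orthogonality of characters, the bits $\chi_{\omega_i}(X_i)$ are
independent and uniform if $\omega\notin\Omega$. If $\omega\in\Omega$, their
product has mean $u\epsilon$, and they are uniform given the product.

The labels seen by $Y_2$ are never in $\Omega$. Those seen by $Y_1$ are in
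$\Omega$ with probability $\eta^k\gamma$. With probability $\eta^k$ receiver
$Z$ has no erasures, and it then sees a product with mean $u\gamma\epsilon$.
Let
\[
\phi(z)=\tfrac{1+z}{2}\log(1+z)+\tfrac{1-z}{2}\log(1-z).
\]
Then $I(U;Y_2^k)=0$ and
\[
I(U;Y_1^k)=\eta^k\gamma\,\phi(\epsilon),\qquad
I(U;Z^k)=\eta^k\phi(\gamma\epsilon).
\]
By convexity $\phi(\gamma\epsilon)\le\gamma\phi(\epsilon)$, so $\cR_k$
contains
\[
R_0=\frac{\eta^k\phi(\gamma\epsilon)}{k},\qquad
R_1=\log2-\frac{\eta^k\gamma\,\phi(\epsilon)}{k}.
\]
As $\epsilon\to0$ we have $\phi(\epsilon)\sim\epsilon^2/2$, so
$R_0/(\log2-R_1)\to\gamma$. This is the upper bound in \eqref{eq:slope}.

\subsection{Bounding the $k$-letter inner bound}

For a law $P$ of $X^k$, let $D_1,D_2,D_Z$ be the divergences of the laws of
$Y_1^k,Y_2^k,Z^k$ from their laws under the uniform input. Then
$I(X^k;Y_j^k)=k\log2-D_j$. Applying this to $P=P_{X^k|U}$, every point of
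$\cR_k$ satisfies
\[
kR_0\le\E D_Z,\qquad k(\log2-R_1)\ge\E D_j\quad(j=1,2).
\]
So if $\beta_1,\beta_2\ge0$ and $D_Z\le\beta_1D_1+\beta_2D_2$ for all $P$,
then $\sigma(\cR_k)\le\beta_1+\beta_2$.

Fix $P$. Let $S$ be the set of unerased positions of $Z^k$. It contains each
position independently with probability $\eta$. Let $\nu_S$ be uniform on
$\{\pm1\}^S$. For $\omega\in\{1,2\}^S$, let $P_\omega$ be the law of
$(\chi_{\omega_i}(X_i))_{i\in S}$, and let $w_\omega$ be the probability that
$J_S=\omega$ given $S$. Put $\bar P_S=\sum_\omega w_\omega P_\omega$. Write
$P_S^B$ for the law of $B_S$. It is the $P_\omega$ with
$\omega=(2,\dots,2)$, whose weight is at least $(1-a)^k$. We have
\[
D_Z=\E_SD(\bar P_S\|\nu_S).
\]
Discarding the bits of $Y_1^k$ that have label $3$ gives
\begin{align}
D_1&\ge\E_S\sum_\omega w_\omega D(P_\omega\|\nu_S)\label{eq:D1a}\\
&=D_Z+\E_S\sum_\omega w_\omega D(P_\omega\|\bar P_S)\nonumber\\
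&\ge D_Z+(1-a)^k\,\E_SD(P_S^B\|\bar P_S).\label{eq:D1b}
\end{align}

Let $T$ be the set of positions where $Y_2^k$ has label $2$. Discarding the
other bits gives $D_2\ge\E_TD(P_T^B\|\nu_T)$. A set distributed as $S$ is
obtained by keeping each element of $T$ independently with probability
$\theta=4\eta/3$. For fixed $T$, Shearer's inequality \cite{cgfs86} states
that $\E_SH(B_S)\ge\theta H(B_T)$. Since
$D(P_S^B\|\nu_S)=|S|\log2-H(B_S)$, we obtain
\begin{equation}\label{eq:D2}
\E_SD(P_S^B\|\nu_S)\le\tfrac{4\eta}{3}D_2\le\tfrac23D_2 .
\end{equation}

To combine these we use an approximate triangle inequality, proved in the
Appendix.

\begin{claim}\label{cl:tri}
Let $\nu$ be uniform on a set of at most $2^k$ points, $k\ge1$. For all laws
$P,Q$ on that set,
\[
D(Q\|\nu)\le\tfrac54D(P\|\nu)+\tfrac{25k}{2}D(P\|Q).
\]
\end{claim}

Apply the claim to $P_S^B$ and $\bar P_S$, and average over $S$. With
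$N=\frac{25k}{2}(1-a)^{-k}$, inequalities \eqref{eq:D1b} and \eqref{eq:D2}
give
\[
D_Z\le\tfrac56D_2+N(D_1-D_Z).
\]
Therefore
\[
\sigma(\cR_k)\le\frac{N+5/6}{N+1}=1-\frac1{6(N+1)}\le1-\frac{(1-a)^k}{81k}.
\]
This is the lower bound in \eqref{eq:slope}.

For \eqref{eq:small}, let $V(Q)=\sum(Q-\nu_S)^2/\nu_S$ be the chi-square
divergence from $\nu_S$. We have
\[
D(Q\|\nu_S)\le V(Q)\le2^{k+1}D(Q\|\nu_S).
\]
The second inequality holds because $Q/\nu_S\le2^k$, and $r\log r-r+1$ has
second derivative at least $2^{-k}$ on $(0,2^k]$. The labels
$\omega\ne(2,\dots,2)$ have total weight at most $ka$. Separating them from
$(2,\dots,2)$ and using the Cauchy--Schwarz inequality,
\[
V(\bar P_S)\le2V(P_S^B)+2ka\sum_\omega w_\omega V(P_\omega).
\]
Averaging over $S$ and using \eqref{eq:D1a} and \eqref{eq:D2},
\[
D_Z\le2^{k+2}\big(\tfrac{4\eta}{3}D_2+ka\,D_1\big).
\]
This gives \eqref{eq:small} and completes the proof of Theorem
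\ref{th:letters}. \hfill$\blacksquare$

\appendix

\subsection{Proof of Claim \ref{cl:tri}}

Let $\tau=1/(10k)$ and $r=Q/\nu\in[0,2^k]$. By the log-sum inequality, and
since $-\log z\ge1-z$,
\begin{align*}
\tau D(P\|\nu)+(1-\tau)D(P\|Q)&\ge-\log\sum\nu^\tau Q^{1-\tau}\\
&\ge\sum\nu\,g(r),
\end{align*}
where $g(r)=\tau+(1-\tau)r-r^{1-\tau}$.

Let $f(r)=r\log r-r+1$, so that $\sum\nu f(r)=D(Q\|\nu)$. Both $f$ and $g$
vanish at $r=1$, together with their first derivatives. On $(0,2^k]$,
\[
\frac{g''(r)}{f''(r)}=\tau(1-\tau)r^{-\tau}
\ge\tau\cdot0.9\cdot2^{-0.1}\ge\tfrac45\tau .
\]
Hence $g\ge\frac45\tau f$ on $[0,2^k]$, and so
\[
\tfrac45\tau D(Q\|\nu)\le\tau D(P\|\nu)+D(P\|Q).
\]
Dividing by $\frac45\tau$ gives the claim.

\end{document}
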